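# Mobile Robot Sensory Coverage with Few Sensing Nodes: Tight Bounds on Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile robot must observe given targets in an obstacle free environment, and it must stop to take each observation. This paper determines how much path length is lost when the robot may stop only $k$ times as often as is necessary. For circular or spherical sensing regions of arbitrary radii, in any fixed dimension $d\ge2$, the worst case relative loss is $\Theta(1/k^2)$ for large $k$. Thus a single path is always within a factor $1+\epsilon$ of the shortest length and within a factor $O(1/\sqrt\epsilon)$ of the fewest stops, and the latter factor is best possible. For fixed $\epsilon$, a polynomial time algorithm reduces any given coverage path of such regions to this number of stops, while lengthening it by a factor of at most $1+\epsilon$. More generally, let the sensing regions be scaled translates of a centrally symmetric convex body with modulus of smoothness $\rho$. The worst case loss for large $k$ is then $\Theta(k^2\rho(1/k)^2)$. In particular, for symmetric polygons the loss does not tend to zero. The upper bounds rest on a bound for the total turning of a shortest path through balls that does not depend on the number of balls.

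## I. Introduction

An inspection robot pays for the distance it travels and for each stop at which it takes a measurement. Fourney, Burdick and Rimon [1] treat both costs in their multi-target sensory coverage problem. They first shorten the robot path using one *sensing node* per target, and then select as few sensing nodes as they can along the resulting path. They bound the path length, but they do not compare the final number of nodes with the smallest possible number.

Can a nearly shortest path always be made to use few sensing nodes? The exactly shortest path cannot. It may need one node for each of $n$ targets when three nodes suffice to observe them all (Section II). This paper asks how fast the conflict disappears as the node budget grows, and how the answer depends on the shape of the sensing regions.

**Related work:** Minimizing length alone is the Traveling Salesperson Problem with neighborhoods. Dumitrescu and Mitchell [2] and Dumitrescu and Tóth [3] approximate it for overlapping equal discs by touring a base set of disjoint discs and adding a detour around each.

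Fekete, Mitchell and Schmidt [4] minimize tour length and number of scans together for the coverage of a polygon. They show that the two objectives cannot both be approximated arbitrarily well. For grid polygons they obtain simultaneous factors $2.5$ for square scans and $4$ for circular scans, as well as approximation schemes for a fixed weighted sum of the two costs. Zeng, Chopra and Smilowitz [5] derive a trade-off between length and stops for covering a grid in the rectilinear metric, and Fan [6] studies the weighted sum for random targets. These trade-offs concern targets that fill a region or are randomly spread over it.

The closest results for a length factor $1+\epsilon$ come from geometric measure theory. Miranda, Paolini and Stepanov [7] and Alvarado, Krishnamoorthy and Vixie [8] cover the $r$-neighborhood of a planar rectifiable curve by finitely many discs of radius $r$, whose centers lie on a connected set of almost the same length. The number of discs depends on the curve. For a line segment, the construction in [8] uses $m$ discs and extra length $O(1/m)$. We borrow their idea of moving the nodes slightly off the curve. We know of no earlier bound on the number of nodes, relative to the minimum, that holds for all target sets at length factor $1+\epsilon$.

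**Paper contributions and format:** The paper determines the worst case cost of a large node budget up to constant factors. The result holds in obstacle free space of any fixed dimension $d\ge2$, for every centrally symmetric convex sensing shape of fixed orientation, and with target specific ranges. The rate $1/k^2$ for balls is the same in every dimension. The cost tends to zero exactly when the shape is smooth, so circular and polygonal sensing patterns behave differently, although both fit the optimization framework of [1].

Section II formulates the problem and states the main theorem. Section III places sensing nodes along a short piece of a path. Section IV describes the node reduction algorithm and bounds its path length. Section V gives matching target arrangements and shows that no such bound survives among obstacles. The appendix proves the bound on total turning.

## II. Formulation of the Node Limited Sensory Coverage Problem

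The robot moves in $\mathbb R^d$, $d\ge2$, and path length is measured in the Euclidean norm $|\cdot|$. A *ball* is a closed Euclidean ball, and $B(h,Q)$ denotes the ball with center $h$ and radius $Q$.

Let $K=-K$ be a compact convex set with nonempty interior, and let $\|\cdot\|$ be the norm whose unit ball is $K$. After scaling $K$ we may assume
$$\|y\|\le|y|\le D\|y\|$$
for a constant $D\ge1$. Target $T_i$ can be observed from the *sensing region* $R_i=T_i+r_iK$, where $r_i>0$ and $i=1,\dots,n$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $K$. They may change from line to line, while numbered constants stay fixed.

As in [1], a *coverage path* is a polygonal path that starts at $T_1$, ends in $R_n$, and has a vertex in every sensing region. All its vertices count as sensing nodes. Let $l_{opt}$ be the least length of a coverage path, and let $n_{opt}$ be the least number of nodes of a coverage path. Let $l(m)$ be the least length achievable with at most $m$ nodes.

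**Problem:** Determine the worst case excess length
$$E_K(k)=\sup\Big(\frac{l(k\,n_{opt})}{l_{opt}}-1\Big),$$
where the supremum is over all $n$, targets and ranges with $l_{opt}>0$.

**Motivational example:** Take unit discs about $T_1=(0,0)$, $T_n=(2,0)$ and $T_i=(i/n,1)$ for $1<i<n$. The unique shortest route is the segment from $(0,0)$ to $(1,0)$. It touches the intermediate discs at distinct single points, so it needs $n$ nodes. Yet the three nodes $(0,0)$, $(\frac12,\frac12)$, $(1,0)$ observe every target. Node reduction must therefore be allowed to move the path. ∘

**Smoothness of the sensing shape:** The *modulus of smoothness* of $K$ is
$$\rho(t)=\max\Big\{\tfrac12\big(\|x+y\|+\|x-y\|\big)-1:\ \|x\|=1,\ \|y\|\le t\Big\}.$$
We use the following standard facts [9], [10, Section 1.e]. The function $\rho$ is convex, and $0<\rho(t)\le t$ for $t>0$. There is an absolute constant $C_0$ such that
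$$\rho(s)/s^2\le C_0\,\rho(t)/t^2\qquad(0<t\le s).\tag{1}$$
Put $\alpha(k)=k\rho(1/k)\le1$. Then (1) gives
$$j\,\alpha(j)\le C_0\,k\,\alpha(k)\quad(0<j\le k),\qquad \alpha(k)\ge c/k\quad(k\ge1).\tag{2}$$

**Theorem 1.** *There are constants $c,C,k_0$, depending only on $d$ and $K$, such that*
$$c\,\alpha(k)^2\le E_K(k)\le C\,\alpha(k)^2\qquad\text{for all }k\ge k_0 .$$
*The lower bound holds already when all ranges are equal.*

The known values of $\rho$ give the following cases.

| Sensing shape $K$ | $E_K(k)$ |
|---|---|
| disc or ball | $\Theta(k^{-2})$ |
| $\ell_p$ unit ball, $2\le p<\infty$ | $\Theta(k^{-2})$ |
| $\ell_p$ unit ball, $1<p<2$ | $\Theta(k^{-2(p-1)})$ |
| symmetric polygon or polytope | $\Theta(1)$ |

In finite dimension, $\rho(t)/t\to0$ exactly when $K$ has a unique supporting hyperplane at each boundary point. These are therefore exactly the symmetric shapes for which $E_K(k)\to0$.

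## III. Sensing Node Placement Along a Short Path

This section treats a path that is short compared with the sensing ranges. It replaces the path by one with $O(k)$ nodes, however many regions the path meets.

**Zigzag replacement:** A nearly straight arc can be replaced by a shallow zigzag with a bounded number of nodes.

**Lemma 2.** *There is $\delta_0\in(0,1)$, depending only on $d$, with the following property. Let $t_0<t_1<t_2<t_3$ and $s=t_2-t_1$, with $t_1-t_0$ and $t_3-t_2$ in $[s/2,2s]$. Let $\gamma:[t_0,t_3]\to\mathbb R^d$ be $1$-Lipschitz and uniformly within $\delta$ of an affine map, where $s^2\le\delta\le\delta_0$. Put $\sigma=|\gamma(t_2)-\gamma(t_1)|$.*

*Then there is a polygonal path from $\gamma(t_1)$ to $\gamma(t_2)$, with at most $2d$ interior vertices and length at most*
$$\sqrt{\sigma^2+C\delta^2}\le s+C\delta^2/s,$$
*such that every ball of radius at least $1$ within distance $\delta$ of $\gamma([t_1,t_2])$ contains one of its vertices, or $\gamma(t_0)$, or $\gamma(t_3)$.*

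**Proof:** Let $G$ be the affine map that agrees with $\gamma$ at $t_1$ and $t_2$. It is within $5\delta$ of the given affine map on $[t_0,t_3]$, so $|\gamma-G|\le6\delta$ there. Put $h=100\sqrt d\,\delta$. Choose an orthonormal basis with $\gamma(t_2)-\gamma(t_1)=\sigma e_1$.

A ball as in the statement contains a point $p$ with $|p-G(t)|\le7\delta$ for some $t\in[t_1,t_2]$. It also contains a ball of radius $\frac12$ that has $p$ on its boundary. Hence there is a unit vector $u$ such that it contains every point $S$ with
$$u\cdot(S-p)\ge|S-p|^2.\tag{3}$$

Suppose first that $\sigma\le h$. Use the $2d$ vertices $\gamma(t_1)\pm4\sqrt d\,h\,e_j$, which give a path of length at most $C\delta$. Since $|p-\gamma(t_1)|\le2h$, one of them has $u\cdot(S-p)\ge2h$ and $|S-p|\le(4\sqrt d+2)h$. It satisfies (3) if $\delta_0$ is small.

Now suppose that $\sigma>h$, so that $h<s$. Divide the chord into $2d-1$ equal parts, and displace the $2d-2$ division points by the vectors $\pm he_2,\dots,\pm he_d$, one each. The resulting path has length at most $\sqrt{\sigma^2+4(2d-1)^2h^2}$.

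These vertices and the points $\gamma(t_0),\gamma(t_3)$ lie within $4s$ of $p$. If none satisfies (3), each has $u\cdot(S-p)<16\delta$. The vector $\gamma(t_3)-p$ is within $13\delta$ of $\lambda\sigma e_1$ for some $\lambda\ge\frac12$. The same holds for $\gamma(t_0)-p$ with $\lambda\le-\frac12$. Thus $\sigma|u\cdot e_1|\le58\delta$. The displaced vertices then give $h|u\cdot e_j|\le(16+58+7)\delta$ for $j\ge2$. Every coordinate of $u$ has absolute value at most $81\delta/h<1/\sqrt d$, a contradiction. □

**Total turning of a shortest path:** Fix two endpoints and finitely many balls of radius at least $1$. Call a path *taut* if it is a shortest path between these endpoints that meets all the balls. A taut path exists and is polygonal, since one may choose a contact point in each ball and straighten the path between contacts. Let $v_1,v_2,\dots$ be the unit directions of its edges.

**Proposition 3.** *Every taut path of length $L$ satisfies*
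$$\sum_i|v_{i+1}-v_i|\le C(1+L),$$
*where $C$ depends only on $d$.*

The proof is in the appendix. It uses optimality over all visitation orders. A path that is shortest only for a fixed order can bounce arbitrarily often between two nearby rows of balls.

**Spherical sensing regions:** The turning bound allows us to concentrate the nodes where the path bends.

**Lemma 4.** *Suppose that a path of length at most $1$ meets each of finitely many balls of radius at least $2$. Let $0<\delta\le\delta_0/3$. There is a polygonal path with the same endpoints, at most $C/\sqrt\delta$ vertices and length at most $1+C\delta$, such that each ball contains $B(S,\delta)$ for some vertex $S$.*

**Proof:** Take a taut path $\gamma$ for these balls and endpoints. Parametrize it by arc length from time $0$, and extend it to $\mathbb R$ by constants. Let $\nu$ be Lebesgue measure on $[0,1]$ plus an atom of mass $|\gamma'(t+)-\gamma'(t-)|$ at each corner, including the endpoints. By Proposition 3, $\nu(\mathbb R)\le C$.

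Write $5I$ for the closed interval concentric with $I$ and five times as long. Starting from $[0,1]$, bisect every interval $I$ for which $|I|\,\nu(5I)>\delta$. The first interval is bisected, and the process ends. Call the final intervals *leaves*.

If $I$ is bisected, then each adjacent dyadic interval $I'\subset[0,1]$ of the same length is generated. Indeed, every proper dyadic ancestor $I''$ of $I'$ is longer than $I$ and has $5I''\supset5I$. Applying this to the parent of a leaf shows that adjacent leaves differ in length by a factor of at most $2$.

Consider a leaf $I=[t_1,t_2]$ of length $s$. Let $t_0,t_3$ be the far endpoints of its neighbors, with $t_0=-s$ or $t_3=1+s$ at the ends of $[0,1]$. Then $[t_0,t_3]\subset5I$. On this interval $\gamma$ is within $\frac52s\,\nu(5I)\le3\delta$ of an affine map. Also $s^2\le s\,\nu(5I)\le\delta$.

Apply Lemma 2 with parameter $3\delta$ to every leaf, and concatenate the results. The points $\gamma(t_0)$ and $\gamma(t_3)$ are vertices of the new path. Each given ball, with its radius decreased by $\delta$, lies within $\delta$ of $\gamma$ and so contains a vertex. The total length is at most $1+C\delta\sum_{\rm leaves}\delta/|I|$.

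To bound this sum, scan the bisected intervals in order of increasing length. Select $I$ if $5I$ is disjoint from $5I'$ for all previously selected $I'$. Each bisected $I$ can be charged to a selected $I'$ with $|I'|\le|I|$ and $5I\cap5I'\neq\emptyset$. At most $11$ intervals of each length are charged to one $I'$. Therefore
$$\sum_{\rm leaves}\frac{\delta}{|I|}\le4\sum_{\rm bisected}\frac\delta{|I|}\le88\sum_{\rm selected}\frac{\delta}{|I'|}\le88\sum_{\rm selected}\nu(5I')\le C .$$
This gives the length bound. By Cauchy–Schwarz, the number of leaves is at most $(\sum|I|)^{1/2}(\sum1/|I|)^{1/2}\le C/\sqrt\delta$. □

**General sensing regions:** We first record a crude way to observe many targets. For a point $h$ and $Q>0$, let $\mathcal G(h,Q)$ consist of the points of $B(h,4Q)$ on a cubic grid of spacing $Q/(4D\sqrt d)$. It has at most $C$ points, and

> $(\ast)$ every region with $r_i\ge Q/(4D)$ that meets $B(h,3Q)$ contains a point of $\mathcal G(h,Q)$.

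To see this, shrink the region to range $Q/(4D)$ about one of its points in $B(h,3Q)$. The result contains a ball of radius $Q/(4D)$ that lies in $B(h,4Q)$. A *grid loop* is a closed path through $\mathcal G(h,Q)$ from a starting point within $CQ$ of $h$. Its length is at most $CQ$.

**Lemma 5.** *Suppose that a path of length $\ell>0$ meets each of finitely many sensing regions with $r_i\ge\ell/(2D)$. For every real $k\ge1$, there is a polygonal path with the same endpoints, at most $Ck$ vertices and length at most $(1+C\alpha(k)^2)\ell$, that has a vertex in each of these regions.*

**Proof:** Scale so that $\ell=2D$. By shrinking each region about a point where the path meets it, assume that all $r_i=1$. Put $t=1/k$ and $b=t^2/(4C_0D\rho(t))$. By (1), $b\le C$.

We claim that every $p\in K$ lies in a ball of radius $b$ contained in $(1+2\rho(t))K$. By convexity it suffices to treat boundary points. Let $u$ be an outer unit normal at $p$, and put $\varphi(y)=u\cdot y/(u\cdot p)$. Then $\varphi\le\|\cdot\|$ and $1\le u\cdot p\le D$.

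If $p+y\in B(p-bu,b)$, then $u\cdot y\le-|y|^2/(2b)$. Since $\|p-y\|\ge1-\varphi(y)$,
$$\|p+y\|\le2+2\rho(|y|)-\|p-y\|\le1+2\rho(|y|)-\frac{|y|^2}{2bD}.$$
The right side is at most $1+2\rho(t)$ for $|y|\le t$, and at most $1$ for $|y|>t$ by (1). This proves the claim.

For each region take such a ball, translated by $T_i$, containing a point of the path. If this ball contains $B(S,2D\rho(t))$, then $S+2\rho(t)K\subset T_i+(1+2\rho(t))K$, and hence $S\in R_i$.

Cut the path into $\lceil4D/b\rceil\le C/b$ equal parts. Their length $\ell'$ satisfies $cb\le\ell'\le b/2$. The number $\delta=2D\rho(t)/\ell'$ lies between $c\alpha(k)^2$ and $C\alpha(k)^2$.

If $\delta\le\delta_0/3$, apply Lemma 4 to each part and the balls that it meets, with $\ell'$ as the unit of length. The length grows by a factor of at most $1+C\delta$, and the number of vertices is at most $C/(b\,\alpha(k))\le Ck$. If $\delta>\delta_0/3$, then $\alpha(k)\ge c$. A grid loop about the first endpoint with $Q=\ell$, followed by the segment to the second endpoint, then suffices. □

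## IV. Sensing Node Reduction with Path Length Bound

A whole coverage path may be much longer than the sensing ranges, and the ranges may vary widely. This section cuts it into pieces to which Lemma 5 applies, and distributes the node budget among them.

The input is a coverage path $\mathcal P$ of length $l>0$, a number $k\ge1$, and a finite set $H$ that meets every sensing region. Put
$$f(p)=\operatorname{dist}(p,H),\qquad\mu=\frac{l}{|H|\,k^3}.$$
The values $l$ and $\mu$ stay fixed as the path changes.

**Piece selection:** For each region choose a node of $\mathcal P$ in it, called its *contact*. Scan the contacts along the path. When a contact $p$ does not belong to an earlier piece and $f(p)\ge2\mu$, the arc of length $f(p)/2$ that starts at $p$ becomes a *piece*. The last piece may be cut short by the end of the path. The others are called *full*. Contacts that belong to no piece are called *loose*.

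The *anchor* of a piece is a point $h\in H$ nearest to $p$. Its *scale* is the number $Q=2^j\mu$, with $j$ an integer, such that $Q\le f(p)<2Q$. A full piece has length in $[Q/2,Q)$, which is at least $\mu$, and it lies in $B(h,3Q)$.

On a piece of length $\ell$ we have $f\ge\ell$. A region that meets the piece also meets $H$, and its diameter is at most $2Dr_i$. Hence
$$r_i\ge\ell/(2D)\quad\text{for every region that meets the piece.}\tag{4}$$

**Removal of crowded pieces:** Suppose that more than $C_1$ full pieces have the same anchor $h$ and scale $Q$, where $C_1$ is a large constant. We shorten the path by the exchange argument familiar from the analysis of 2-opt [11].

Cover $B(h,3Q)$ by at most $C$ cells of diameter $Q/4$. By pigeonhole, $2m$ of these pieces start in one common cell and end in one common cell, where $m$ is as large as we wish if $C_1$ is large. Pair them consecutively along the path.

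For a pair $p\to q$ and $p'\to q'$, delete both pieces, insert the segments $pp'$ and $qq'$, and reverse the part of the path between $q$ and $p'$. Different pairs affect disjoint parts of the path, and each saves at least $Q/2$. Then attach one grid loop through $\mathcal G(h,Q)$ at the start of the first deleted piece. By (4) and $(\ast)$, it observes every region that met a deleted piece.

For large $C_1$ the net saving is at least $Q\ge\mu$, and the endpoints are unchanged. Shortcut the new path to its endpoints and one node per region, and select the pieces again. After at most $l/\mu=|H|k^3$ rounds, no anchor has more than $C_1$ full pieces of one scale.

**Sensing node placement:** Give a full piece of length $\ell_j$ the budget
$$k_j=\min\{k,\ (\ell_j/\mu)^{1/3}\}\ge1,$$
and give a shortened last piece the budget $k$. By (4), Lemma 5 applies to each piece and the regions that meet it. Replace each piece accordingly. A piece of length zero is kept as a single node.

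Next assign a point $h\in H$ to each region $R_i$ with a loose contact $p$. Take $h\in H\cap R_i$ if $r_i<\mu$, and take $h$ nearest to $p$ otherwise. In both cases $|p-h|\le2D\mu$. For each $h$ that is used, keep one of its loose contacts. Attach there a grid loop through $\mathcal G(h,\mu)$ that also visits $h$. This loop observes all regions assigned to $h$: the small ones at $h$, and the others by $(\ast)$.

Finally, join the start point, the replaced pieces, the kept contacts and the end point by segments, in their order along the path.

> **Algorithm 1: Sensing Node Reduction with Path Adjustment**
>
> **Input:** coverage path $\mathcal P$, set $H$, number $k\ge1$.
> 1. Select the pieces of $\mathcal P$.
> 2. While some anchor has more than $C_1$ full pieces of one scale, perform the exchange and select the pieces again.
> 3. Replace each piece using Lemma 5 with its budget.
> 4. Add the grid loops for the loose contacts.
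> 5. Shortcut the rest of the path and return the result.

**Path length bound:**

**Proposition 6.** *Algorithm 1 yields a coverage path with at most $Ck|H|$ nodes and length at most $(1+C\alpha(k)^2)\,l$.*

*When the regions are balls, a coverage path with at most $Ck\,n_{opt}$ nodes and length at most $(1+C/k^2)\,l$ can be computed from $\mathcal P$ in time $(2k)^{O(k)}$ times a polynomial in the input size, for fixed $d$ in the real RAM model.*

**Proof:** After Step 2, the sum of $\ell_j^{1/3}$ over the full pieces of one anchor is dominated by a geometric series. It is at most $C$ times its largest term. The pieces have total length at most $l$, so Hölder's inequality over the anchors gives
$$\sum_{\rm full}k_j\le\mu^{-1/3}\sum_{\rm full}\ell_j^{1/3}\le C\mu^{-1/3}|H|^{2/3}l^{1/3}=Ck|H|.\tag{5}$$
The last piece adds at most $Ck$ nodes and the loops add at most $C|H|$. This proves the node bound.

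Pieces with budget $k$ add at most $C\alpha(k)^2l$ to the length. Every other piece has $\ell_j=\mu k_j^3$. By (2) and (5), these pieces add at most
$$C\sum_j\mu k_j\big(k_j\alpha(k_j)\big)^2\le C\mu k^2\alpha(k)^2\sum_jk_j\le C\alpha(k)^2l .$$
The loops add at most $C|H|\mu=Cl/k^3$, which is at most $C\alpha(k)^2l$ by (2). Shortcuts add nothing.

Now let the regions be balls, so that $D=1$. We compute $H$ from a base set, as in [1], [2]. Take a smallest remaining ball $R_i$, add $\mathcal G(T_i,r_i)$ to $H$, and discard all balls that meet $R_i$. Repeat until no ball remains. By $(\ast)$, $H$ meets every ball. The chosen balls are disjoint, so $|H|\le Cn_{opt}$.

Only Step 3 needs further comment. By (4), Lemma 4 applies to each quarter of a piece, with $\delta=\delta_0/(3k_j^2)$. It gives a replacement with at most $Ck_j$ vertices and extra length at most $C\ell_j/k_j^2$, in which each ball has a vertex at depth at least $c\ell_j/k_j^2$.

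Round the interior vertices to a grid whose spacing is a small constant times $\ell_j/k_j^3$. This preserves coverage and adds at most $C\ell_j/k_j^2$ to the length. Only $O(k_j^{3d})$ grid points are within reach. A suitable replacement is therefore found by testing all sequences of at most $Ck_j$ such points. □

**Proof of the upper bound in Theorem 1:** Let $\mathcal P$ be a shortest coverage path, and let $H$ be the node set of a coverage path with $n_{opt}$ nodes. Let $k_0\ge1$ be the constant in the node bound of Proposition 6. Apply the proposition with $k/k_0$ in place of $k$. By (2), $\alpha(k/k_0)\le C\alpha(k)$. □

## V. Worst Case Target Arrangements

The worst case consists of two rows of targets whose sensing regions just touch a straight path from opposite sides. A robot with few nodes must keep crossing between the rows. The next proposition completes the proof of Theorem 1.

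**Proposition 7.** *For all $k\ge1$ and $\Lambda\ge1$, there is an instance with all $r_i=1$ and $l_{opt}=\Lambda$ such that $l(k\,n_{opt})\ge(1+c\,\alpha(k)^2)\,l_{opt}$.*

**Proof:** Let $t\in(0,\frac14]$ be a number to be chosen below. Write $\rho=\rho(t)$ and $b=8Dt$.

*Direction of the rows.* Let $x_0,y$ attain the maximum that defines $\rho(t)$, and put $p_\pm=(x_0\pm y)/\|x_0\pm y\|$. Then $\|p_\pm-x_0\|\le2t$, and the point $x_0/(1+\rho)$ is a convex combination of $p_+$ and $p_-$. The least norm $\lambda$ on the line through $p_\pm$ is therefore attained between these two points, and $\frac12\le\lambda\le1/(1+\rho)$.

Let $\lambda x$ be a point where it is attained, and let $u$ be a Euclidean unit vector along the line. The convex function $g(s)=\|x+su\|$ has minimum $g(0)=1$. It takes the value $1/\lambda\ge1+\rho$ on each side of $0$, within distance $|p_+-p_-|/\lambda\le b$. By convexity,
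$$|s|\le b+\frac b\rho\big(g(s)-1\big)\qquad\text{for all }s.\tag{6}$$

*The instance.* Let $T_1=0$. The upper row consists of the targets $x+jbu$, and the lower row of the targets $-x+jbu$, for integers $0\le j\le\Lambda/b$. Let $T_n=\Lambda u+z^*$, where $z^*$ maximizes $u\cdot z$ over $K$.

The segment from $0$ to $\Lambda u$ meets every region, and each point of $R_n$ has $u$-coordinate at least $\Lambda$. Thus $l_{opt}=\Lambda$. All targets lie within $D$ of this segment, so a fixed grid shows that $n_{opt}\le C_2\Lambda$, with $C_2\ge1$ independent of $t$. Choose $t=1/(320DC_2k)$.

*Offsets.* Consider a coverage path of length $l$ with $m\le k\,n_{opt}$ nodes. Then $10mb\le\Lambda/4$. Write each node as $\xi u+z$ with $z\perp u$, and let $Z$ be the total variation of $z$ along the path. Minkowski's inequality gives
$$l^2\ge\Lambda^2+Z^2.\tag{7}$$

Assign each row target $\pm x+su$ to a node that observes it, and call $o=s-\xi$ its *offset*. For an upper target and a lower target, the latter marked by primes,
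$$\|x+ou-z\|\le1,\qquad\|x-o'u+z'\|\le1 .$$
Averaging gives $g(\frac{o-o'}2)\le1+\frac12|z-z'|$. By (6),
$$|o-o'|\le2b+(b/\rho)|z-z'|.\tag{8}$$

*Counting.* List the row targets in the order of their nodes, with upper targets first at each node. Divide the list into maximal runs from one row. There are at most $2m$ runs, and each has a neighboring list entry from the other row.

Let $l_{run}$ be the path length spanned by the nodes of a run. Let $Z_{run}$ be the variation of $z$ over the part of the path spanned by the run and one such neighbor. Then $\sum l_{run}\le l$ and $\sum Z_{run}\le2Z$.

By (8), the values of $s$ in one run differ by at most $l_{run}+4b+2(b/\rho)Z_{run}$. They are spaced at least $b$ apart, and there are at least $2\Lambda/b$ row targets. Summing over the runs gives
$$2\Lambda\le l+10mb+4(b/\rho)Z .$$
Hence either $l\ge\frac32\Lambda$ or $Z\ge\Lambda\rho/(16b)$. By (2), $\rho/b=\alpha(1/t)/(8D)\ge c\,\alpha(k)$. Since $\alpha(k)\le1$, the claim follows in both cases, using (7) in the second. □

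**Remark on obstacles:** No bound of this kind holds for line of sight sensing among polygonal obstacles, even with a circular range $r=1$. Let a wall occupy a large rectangle below the $x$-axis, and let $T_1=(0,0)$ lie on its top side. For $2\le i\le n$, put $T_i=(i\eta,-\eta)$ at the bottom of a thin slot aimed at $(0,\frac12)$, where $0<\eta\le1/(4n)$.

All slot targets are visible from $(0,\frac12)$, so two nodes suffice. Moving along the wall gives $l_{opt}\le n\eta$. For thin enough slots, the viewing regions of the slot targets miss $T_1$ and are pairwise disjoint below height $\frac14$. Any path with fewer than $n$ sensing nodes therefore has length at least $\frac14$. Its ratio to $l_{opt}$ is unbounded as $\eta\to0$. ∘

## VI. Conclusion

This paper determined, up to constant factors, the worst case path length cost of a large sensing node budget in obstacle free space, for centrally symmetric convex sensing shapes. For balls, $O(n_{opt}/\sqrt\epsilon)$ nodes always suffice for length $(1+\epsilon)l_{opt}$, and this many are sometimes needed. For fixed $\epsilon$ and $d$, any polynomial time path planner for balls can be followed by Algorithm 1. Its length guarantee grows by a factor of at most $1+\epsilon$, and it gains a constant factor guarantee on the number of nodes.

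The constants obtained from Proposition 3 are very large, and Step 3 of the algorithm uses exhaustive search. The algorithm has not been implemented, and a practical version remains to be found. The best constant for discs and the rate for sensing shapes without central symmetry are also left open.

## Appendix: Proof of Proposition 3

The proof starts from a reflection inequality at the corners of a taut path, which makes certain distances almost monotone along the path. Using monotone distances to bound the length of a curve, here the curve of edge directions, is an idea from the theory of self-contracted curves [12], [13]. Monotonicity alone does not rule out repeated bouncing, and Lemma 2 is used for that purpose. All constants in this appendix depend only on $d$ unless stated otherwise.

Let $\gamma$ be a taut path, parametrized by arc length. Its edge $i$ occupies the time interval $[\tau_{i-1},\tau_i]$, and $\Delta_i=v_{i+1}-v_i\ne0$. A *stretch* $J$ is a sequence of consecutive edges. We write

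- $s(J)$ for its length;
- $a(J)$ for the diameter of its set of directions;
- $\kappa(J)=\sum|\Delta_i|$, summed over the corners between its edges.

Note that $a(J)\le\min\{2,\kappa(J)\}$.

### A. The reflection inequality

**Lemma 8.** *For every corner $p=\gamma(\tau_i)$ and every point $p+y$ of $\gamma$,*
$$\Delta_i\cdot y\ge-C|\Delta_i|\,|y|^2.$$

**Proof:** Assume $y\ne0$. Call a ball *private* if $\gamma$ meets it only at time $\tau_i$. For every other ball fix a contact time different from $\tau_i$. Choose a time window about $\tau_i$, inside the two adjacent edges, that contains none of these times. Within the window replace $\gamma$ by two segments that meet at $p_\eta=p-\eta y$, where $\eta>0$ is small. The length changes by $\eta\,\Delta_i\cdot y+O(\eta^2)$.

A private ball $B(z,r)$ contains $p$ but not $p+y$, so $2y\cdot(p-z)+|y|^2>0$. Since $r\ge1$,
$$|p_\eta-z|^2\le r^2+(\eta+\eta^2)|y|^2\le(r+\delta)^2,\qquad\text{where }\delta=\eta|y|^2 .$$
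Thus each private ball is within $\delta$ of $p_\eta$.

Take three consecutive arcs of the new path, each of length $s=\delta/|\Delta_i|$, with the middle one centered at $p_\eta$. For small $\eta$ they lie within the two new segments, they are within $2\delta$ of one affine map, and $s^2\le2\delta\le\delta_0$. Lemma 2, with parameter $2\delta$, restores contact with all private balls at a cost of at most $C\delta^2/s=C\eta|y|^2|\Delta_i|$. Since $\gamma$ is taut, the total change in length is nonnegative. Divide by $\eta$ and let $\eta\to0$. □

Let $A_i$ be the affine map that agrees with $\gamma$ on edge $i$, and put $X_i(q)=\gamma(q)-A_i(q)$. For a time $q\ge\tau_i$, put $h=q-\tau_i$ and $y=\gamma(q)-\gamma(\tau_i)$. Then $X_i(q)=y-hv_i$ and $X_{i+1}(q)=y-hv_{i+1}$. Since $\Delta_i\cdot v_i\le0$ and $|y|\le h$, Lemma 8 gives
$$\Delta_i\cdot X_i(q)\ge-Ch^2|\Delta_i|.\tag{9}$$
It also gives $|X_{i+1}(q)|^2-|X_i(q)|^2=-2h\,\Delta_i\cdot y\le Ch^3|\Delta_i|$. Hence, for edges $i\le j$ of a stretch $J$ and a time $q\ge\tau_{j-1}$ in $J$,
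$$|X_j(q)|^2\le|X_i(q)|^2+C\,s(J)^3\kappa(J).\tag{10}$$
The reversed path is also taut, so the mirror images of these inequalities hold as well.

### B. Directions cannot recur often

**Lemma 9.** *There is $\zeta\in(0,1)$ with the following property. Let $J$ be a stretch with $a=a(J)>0$, $s=s(J)$ and $s\,\kappa(J)\le\zeta a^2$. Then $J$ does not contain two adjacent stretches $J_1,J_2$, of total length at most $\zeta s$, such that every direction of $J$ is within $\zeta a$ both of a direction of $J_1$ and of a direction of $J_2$.*

**Proof:** Suppose that it does. Let $t$ be the time at which $J_1$ ends and $J_2$ begins. Let $\Omega$ be the set of directions of $J$, and put $\theta=\zeta^{1/4}\le\frac12$. For a time $q$ in $J$ with $|q-t|\ge\theta s$, define
$$w_q=\frac{\gamma(q)-\gamma(t)}{q-t}\in\operatorname{conv}\Omega .$$
For an edge $i$ of $J_1\cup J_2$, the vector $X_i(q)$ is within $\zeta sa$ of $(q-t)(w_q-v_i)$, which has length at most $sa$.

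If $q>t$, then (10) gives, for $i\in J_1$ and $j\in J_2$,
$$(q-t)^2\big(|w_q-v_j|^2-|w_q-v_i|^2\big)\le C\zeta s^2a^2 .$$
If $q<t$, the same holds with $J_1$ and $J_2$ interchanged. Both stretches approximate all of $\Omega$ within $\zeta a$. Consequently,
$$v\mapsto|w_q-v|^2\quad\text{varies by at most }C\theta^2a^2\text{ on }\Omega.\tag{11}$$

Let $w,w'$ be two of the vectors $w_q$. The function $v\mapsto|w-v|^2-|w'-v|^2$ is affine, so by (11) it varies by at most $C\theta^2a^2$ on $\operatorname{conv}\Omega$. Its values at $w$ and $w'$ differ by $2|w-w'|^2$. Thus $|w-w'|\le C\theta a$.

Fix one such $w$. Then throughout $J$,
$$|\gamma(q)-\gamma(t)-(q-t)w|\le\delta,\qquad\text{where }\delta=C\theta as .$$
For $|q-t|<\theta s$ this holds because every direction is within $a$ of $w$. Since $\kappa(J)\ge a$, we have $s\le\zeta a$. Hence $(s/3)^2\le\delta\le\delta_0$ for small $\zeta$.

Apply Lemma 2 to the middle third of $J$, whose chord has length $\sigma$. The modified path still meets all balls, so tautness gives $(s/3)^2\le\sigma^2+C\delta^2$. Let $\bar v$ be the mean velocity on the middle third. The mean of $|\gamma'-\bar v|^2$ there equals
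$$1-|\bar v|^2=1-(3\sigma/s)^2\le C\theta^2a^2 .$$
Also $|\bar v-w|\le6\delta/s$. Some direction in $\Omega$ is therefore within $C\theta a$ of $w$. By (11), every direction in $\Omega$ is. This gives $a\le C\theta a$, which is false for small $\zeta$. □

**Lemma 10.** *For each $\eta\in(0,1)$ there is $M(\eta)$ with the following property. If $a>0$, and a stretch $J$ has $a(J)\le a$ and $s(J)\kappa(J)\le\zeta\eta^2a^2$, then $J$ can be divided into at most $M(\eta)$ stretches $J'$ with $a(J')\le\eta a$.*

**Proof:** Divide $J$ greedily into maximal parts with $a(J')\le\eta a$. The directions of any two consecutive parts then have diameter greater than $\eta a$. Tile $\mathbb R^d$ by cubes of diameter $\zeta\eta a$. The directions of $J$ meet at most $G$ cubes, where $G$ depends only on $\eta$ and $d$. Fix an even integer $b\ge2/\zeta$.

We show by induction on $g$ that the directions of any $2b^g$ consecutive parts meet more than $g$ cubes. This is clear for $g=0$. For $g\ge1$, let $J^*$ be their union, and divide it into $b$ blocks of $2b^{g-1}$ parts. By induction, each block meets at least $g$ cubes.

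If $J^*$ met only $g$ cubes, every block would meet all of them. Each block would then approximate all directions of $J^*$ within $\zeta\eta a\le\zeta a(J^*)$. Two adjacent blocks have total length at most $\zeta s(J^*)$, and $s(J^*)\kappa(J^*)\le\zeta a(J^*)^2$. This contradicts Lemma 9. Hence there are fewer than $2b^G$ parts. □

### C. Induction on the number of uncontrolled directions

For a linear subspace $V$ with orthogonal projection $P_V$, put
$$m_V(J)=s(J)+\sum|P_V\Delta_i|,$$
summed over the corners between the edges of $J$. We prove by induction on $p=0,\dots,d$ that there is a constant $\Gamma_p\ge1$ such that
$$\kappa(I)\le\Gamma_p\big(a(I)+m_V(I)\big)\tag{12}$$
for every stretch $I$ and every $V$ of codimension $p$. The case $p=0$ holds with $\Gamma_0=1$. The case $p=d$ gives Proposition 3.

Assume (12) for $p-1$. Choose, in this order,
$$\eta=\frac1{168\,\Gamma_{p-1}},\qquad M=M(\eta),\qquad N=2M(10\Gamma_{p-1}+1)+6 .$$
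Then choose $\varepsilon>0$ small in terms of $d$, $\eta$ and $N$, and put $\Gamma_p=24N/\varepsilon$. Suppose that (12) fails for some $I$ and some $V$ of codimension $p$.

**Selection of a stretch with much turning:** Mark each edge $i$ of $I$ at the point $x_i\in[0,\kappa(I)]$ equal to the turning accumulated in $I$ before that edge. Let $v(x)$ be the piecewise linear map with $v(x_i)=v_i$. It has unit speed.

Let $\omega$ be the measure with density $|P_Vv'(x)|$ and, in addition, an atom at each $x_i$ equal to the length of edge $i$. Its total mass is $m_V(I)<\kappa(I)/\Gamma_p$. By the Hardy–Littlewood maximal inequality, the points $x$ with $\omega[x-R,x+R]>\lambda R$ for some $R>0$ form a set of measure at most $6\omega(\mathbb R)/\lambda$. Take $\lambda=24/\Gamma_p=\varepsilon/N$. There is then an unmarked point $x$ in the middle half of $[0,\kappa(I)]$ such that
$$\omega[x-R,x+R]\le\varepsilon R/N\qquad\text{for all }R>0 .$$

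The diameter of $v([x-R,x+R])$ is continuous in $R$ and equals $2R$ for small $R$. At $R=\kappa(I)/4$ it is at most $a(I)<4R/\Gamma_p\le R/N$. Let $R>0$ be the first value at which it equals $R/N$, and put $a=R/N$. Let $J$ consist of the edges marked in the window $[x-R,x+R]$, and write $s=s(J)$. Then
$$a(J)\le a,\qquad\kappa(J)\le2Na,\qquad s\le m_V(J)\le\varepsilon a.\tag{13}$$

Between marks, $v$ moves along a line at unit speed. So a subinterval of the window that contains no mark has length at most $a$. By the minimality of $R$, the set $v([x-R/2,x+R/2])$ has diameter greater than $a/2$. It lies in the convex hull of the directions $v_j$ with $|x_j-x|\le R/2+a$. Let $\bar v$ be the mean velocity of $J$. One of these edges $j$ must satisfy $|v_j-\bar v|\ge a/4$.

Let $[t^-,t^+]$ be the time interval of $J$. Since $X_j(t^+)-X_j(t^-)=s(\bar v-v_j)$, we may assume, after reversing the path if necessary, that $|X_j(t^+)|\ge as/8$. Write $X_i=X_i(t^+)$, and let $J^-$ consist of the edges $i\le j$ of $J$. By (10) and (13), for small $\varepsilon$,
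$$|X_i|^2\ge a^2s^2\big(\tfrac1{64}-CN\varepsilon\big)\ge(as/10)^2\qquad(i\in J^-).\tag{14}$$
The first mark of $J$ is at most $x-R+a$, and $x_j\ge x-R/2-a$. Thus
$$\kappa(J^-)\ge(N/2-2)\,a.\tag{15}$$

**Control of one more direction:** By (13), $s(J^-)\kappa(J^-)\le2N\varepsilon a^2\le\zeta\eta^2a^2$ for small $\varepsilon$. Lemma 10 divides $J^-$ into at most $M$ stretches $J'$ with $a(J')\le\eta a$. Fix one of them and an edge $i_0$ in it, and put $e=X_{i_0}/|X_{i_0}|$.

For $i\in J'$, the maps $A_i$ and $A_{i_0}$ differ by at most $\eta as$ on edge $i_0$, and their slopes differ by at most $\eta a$. Thus $|X_i-X_{i_0}|\le2\eta as$. By (9), (13) and (14), every corner inside $J'$ satisfies
$$\Delta_i\cdot e\ge-(20\eta+C\varepsilon)|\Delta_i|\ge-21\eta|\Delta_i| .$$
The sum of $\Delta_i\cdot e$ over these corners telescopes to at most $a$. Hence
$$\sum|\Delta_i\cdot e|\le a+42\eta\,\kappa(J').\tag{16}$$

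The vector $X_{i_0}$ is an integral of $\gamma'-v_{i_0}$ over part of $J$. Therefore $|P_VX_{i_0}|\le s\,m_V(J)\le\varepsilon as$, and (14) gives $|P_Ve|\le10\varepsilon\le\frac12$. The subspace $V'=V+\mathbb Re$ thus has codimension $p-1$, and
$$|P_{V'}z|\le2|P_Vz|+2|z\cdot e|\qquad\text{for every }z .$$
By (13) and (16), $m_{V'}(J')\le4a+84\eta\,\kappa(J')$. The induction hypothesis now gives
$$\kappa(J')\le\Gamma_{p-1}\big(5a+84\eta\,\kappa(J')\big)=5\Gamma_{p-1}a+\tfrac12\kappa(J').$$

So $\kappa(J')\le10\Gamma_{p-1}a$. Each corner between two consecutive stretches $J'$ contributes at most $a$. Summing,
$$\kappa(J^-)\le M(10\Gamma_{p-1}+1)\,a=(N/2-3)\,a,$$
which contradicts (15). This proves (12) and Proposition 3. □
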